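# Sample Complexity of Identifying the Optimal Transport Cost on Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal transport (OT) seeks to recover an $N\times N$ cost matrix from solved transport problems. Criteria that decide whether given observations suffice are known. We ask how long one has to wait until they are met when the marginals are drawn uniformly at random. Although each observation reveals $2N-1$ entries, we show that every generic cost requires at least of order $N^{3/2}$ observations. The exponent is optimal: concave waiting-time costs require $(\sqrt{27\pi}/8+o(1))N^{3/2}\log N$. Convex waiting-time costs and Gaussian costs require $4^{N+o(N)}$, the largest possible number. For discretized twisted costs we express the exponential rate through a Jensen–Shannon divergence. For distance-like costs we show that the triangle inequality separates exponential from subexponential growth. We also derive consequences for least squares estimation of the cost.

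## 1 Introduction

Matchings in labor markets, trade and migration are often modeled as solutions of a transport problem whose cost the observer does not know. Let $\Delta_N$ be the probability simplex in $\mathbb R^N$, $N\ge2$, and let $\Pi(\mu,\nu)$ be the set of couplings of $\mu,\nu\in\Delta_N$. For a cost matrix $c\in\mathbb R^{N\times N}$, the OT problem and its dual are
$$\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle=\max_{f_i+g_j\le c_{i,j}}\langle f,\mu\rangle+\langle g,\nu\rangle .$$
The optimizers are called *OT plans* and *optimal potentials*, and the value is the *total cost*. We call $c$ *generic* if the OT plan is unique for every pair of marginals. This holds outside finitely many hyperplanes.

Inferring $c$ from such quantities is the subject of inverse OT [15]. Sampling error has been studied for parametrized costs, where one samples individual matched pairs [2, 14]. Bao, Li and Sun [3] learn one cost from several plans, but these plans are entropically regularized and have no zero entries.

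For unregularized problems, González-Sanz, Groppe and Munk [10] characterize when $K$ observations determine $c$. Their most favorable case is *full information*, where plans, potentials and total costs are all observed. There, $c$ is identifiable if and only if the supports of the $K$ plans cover all $N^2$ entries [10, Section 2.7]. An uncovered entry can be increased without affecting any observation. Hence coverage is also necessary in all their other scenarios.

This criterion concerns a given data set and does not say how large a data set must be. Suppose that the pairs of marginals are independent and uniformly distributed on $\Delta_N\times\Delta_N$, with OT plans $\pi^{(1)},\pi^{(2)},\dots$. We study the *identification time*
$$\tau:=\min\Big\{K:\ \bigcup_{k\le K}\operatorname{supp}\pi^{(k)}=\{1,\dots,N\}^2\Big\}$$
and ask which costs are the easiest to identify, which are the hardest, and how long each takes.

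For generic $c$, counting entries gives $\tau\ge N^2/(2N-1)$. An observer who may choose the marginals needs at most $N$ observations, one for each row. We are not aware of an earlier bound on $\tau$ beyond counting.

### 1.1 Summary of main results

**A lower bound for all costs.** For every generic cost, most entries belong to the random plan with probability $O(N^{-3/2}\log N)$, and $\tau\ge aN^{3/2}$ with high probability (Theorem 2.3). No structure of $c$ is assumed. The proof rests on a stability inequality for OT plans whose constant does not depend on the cost (Lemma 2.4).

**The easiest costs.** Suppose that supply arrives at time $i$ of a periodic schedule and waits for demand at time $j$. This gives the *waiting-time cost*
$$c_{i,j}=h\big((j-i)\bmod N\big),\qquad h:\{0,\dots,N-1\}\to\mathbb R\ \text{ strictly increasing}.\tag{1}$$
For strictly concave $h$ we find a sharp threshold of order $N^{3/2}\log N$ (Theorem 2.5). Thus the optimal exponent is $3/2$. A factor $\log N$ between the two bounds remains open.

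**The hardest costs.** No cost needs more than $4^{N+o(N)}$ observations. Strictly convex $h$ in (1), strict Monge matrices and Gaussian matrices all need that many (Theorem 2.6).

**Discretized costs.** For $c_{i,j}=c(x_i,y_j)$ with a twisted cost, $N^{-1}\log\tau$ converges to a limit given by a variational formula (Theorem 2.7). For distance-like costs, exponential growth is governed by the triangle inequality (Theorem 2.8).

| Cost | Identification time | Subsection |
|---|---|---|
| any generic matrix | at least $aN^{3/2}$ | 2.2 |
| concave waiting time | $(\sqrt{27\pi}/8+o(1))N^{3/2}\log N$ | 2.3 |
| convex waiting time, strict Monge, Gaussian | $4^{N+o(N)}$ | 2.4 |
| $\lVert x-y\rVert^s$ on a grid in $[0,1]^d$, $d\geq2$, $0<s\le1$ | $e^{o(N)}$ | 2.5 |
| the same with $s>1$ | $e^{(R+o(1))N}$ with $R>0$ | 2.5 |

### 1.2 Organization of the Work

Subsection 2.1 collects the tools. Subsections 2.2–2.5 treat the four topics above in order. Section 3 applies the results to the least squares estimator of [10].

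## 2 Main Results. The Identification Time

### 2.1 Notation and Preliminary Results

We write $\omega=(\mu,\nu)$, denote by $\mathbb P$ the uniform law on $\Delta_N\times\Delta_N$, and let $\pi=\pi(\omega)$ be the OT plan. If $c$ is not generic, $\pi(\omega)$ is any measurable selection. An entry $e=(i,j)$ is *used* if $\pi_e>0$. Put
$$p_e:=\mathbb P(\pi_e>0),\quad p_{e,e'}:=\mathbb P(\pi_e>0,\ \pi_{e'}>0),\quad p_{\min}:=\min_ep_e,\quad B:=\binom{2N-2}{N-1}.$$
Two union bounds give
$$\mathbb P(\tau\le K)\le Kp_{\min},\qquad \mathbb P(\tau>K)\le N^2\exp(-Kp_{\min}).\tag{2}$$

We say that $(i,j)$ and $(i',j')$ *conflict* if
$$c_{i,j}+c_{i',j'}>c_{i,j'}+c_{i',j}.\tag{3}$$
An OT plan never uses two conflicting entries. If $c$ is generic, $i\ne i'$ and $j\ne j'$, then the two sides of (3) differ. Otherwise the uniform marginals on $\{i,i'\}$ and $\{j,j'\}$ would have two OT plans.

**Lemma 2.1.** *Let $c$ be generic and let $\mathcal S$ be the family of supports of OT plans that have $2N-1$ elements. Then $|\mathcal S|=B$, and $\operatorname{supp}\pi(\omega)$ is uniform on $\mathcal S$. Given its support, $\pi(\omega)$ is uniform on the probability matrices with that support. In particular, $\mathbb E\pi_e=p_e/(2N-1)$.*

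*Proof.* This restates two classical facts, see [8, Section 6.2] and [6, Section 2]. The simplices $\operatorname{conv}\{(\delta_i,\delta_j):(i,j)\in S\}$, $S\in\mathcal S$, triangulate $\Delta_N\times\Delta_N$, and each has the fraction $1/B$ of its volume. On each simplex, $\pi(\omega)$ is the vector of barycentric coordinates of $\omega$. ∎

Thus $Bp_e$ is the number of maximal simplices containing the vertex $e$. Our bounds on $p_e$ are therefore also statements about regular triangulations of a product of two simplices.

We measure the distance between pairs of marginals by
$$\operatorname{dist}(\omega,\omega'):=\tfrac12\|\mu-\mu'\|_1+\tfrac12\|\nu-\nu'\|_1 .$$

**Lemma 2.2.** *If two Borel sets satisfy $\mathbb P(A),\mathbb P(A')\ge \exp(-t)$, then $\operatorname{dist}(A,A')\le4\sqrt{t/N}$.*

*Proof.* We may write $\mu_i=|z_i|^2$ with $z$ uniform on the unit sphere of $\mathbb C^N$. By Cauchy–Schwarz, $\frac12\|\mu-\mu'\|_1\le\|z-z'\|_2$. Every 1-Lipschitz function on this sphere is sub-Gaussian with variance proxy $1/(2N-2)$ [12, Chapter 2]. Applying this to $\mu$ and $\nu$ in turn shows that $\varphi:=\operatorname{dist}(\cdot,A)$ is sub-Gaussian with proxy $1/(N-1)\le2/N$. Since $\varphi=0$ on $A$, we get $\mathbb E\varphi\le2\sqrt{t/N}$. Since $\varphi\ge\operatorname{dist}(A,A')$ on $A'$, we get $\operatorname{dist}(A,A')-\mathbb E\varphi\le2\sqrt{t/N}$. ∎

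### 2.2 A Lower Bound for Every Generic Cost

**Theorem 2.3.** *The following holds with constants that depend neither on $N$ nor on the generic cost $c$.*

*a) For every $\theta\in(0,1)$ there is $C_\theta$ such that fewer than $\theta N^2$ entries satisfy $p_e>C_\theta N^{-3/2}\log N$.*

*b) There are $a>0$ and $N_0$ such that $\mathbb P(\tau\le aN^{3/2})\le2N^{-1/2}\log N$ for $N\geq N_0$.*

By a), after $o(N^{3/2}/\log N)$ observations only a vanishing fraction of the entries is determined.

The idea is as follows. A large set of entries contains many conflicts. If all its entries are used often, then there are two sizeable sets of marginals whose plans conflict substantially. The next lemma forces these sets to be far apart, which Lemma 2.2 forbids.

For nonnegative matrices $\xi,\xi'$, let $|\xi|$ be the total mass and define the symmetric bilinear form
$$\kappa(\xi,\xi'):=\sum_{e,e'}\xi_e\,\xi'_{e'}\,\mathbf 1\{e\text{ and }e'\text{ conflict}\}.$$

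**Lemma 2.4 (Conflict inequality).** *Let $c$ be arbitrary and let $\pi,\pi'$ be OT plans for $\omega,\omega'$. If $0\le\xi\le\pi$ and $0\le\xi'\le\pi'$ entrywise, then*
$$\kappa(\xi,\xi')\le\operatorname{dist}(\omega,\omega')\,\big(|\xi|+|\xi'|\big).$$

*Proof.* Take optimal potentials $(f,g)$ and $(f',g')$, and put $u_i:=f_i-f'_i$ and $v_j:=g'_j-g_j$. The reduced cost $\tilde c_{i,j}:=c_{i,j}-f'_i-g'_j$ has the same conflicts as $c$. By dual feasibility and complementary slackness,
$$\tilde c_{i,j}\ge(u_i-v_j)_+\ \text{ everywhere},\qquad \tilde c_{i,j}=u_i-v_j\ \text{ on }\operatorname{supp}\pi,\qquad \tilde c_{i,j}=0\ \text{ on }\operatorname{supp}\pi'.$$
Hence $v_j\le u_i$ on $\operatorname{supp}\pi$ and $u_i\le v_j$ on $\operatorname{supp}\pi'$. Assign the interval $J_e:=[v_j,u_i)$ to $e=(i,j)\in\operatorname{supp}\pi$. Assign $J'_{e'}:=[u_{i'},v_{j'})$ to $e'=(i',j')\in\operatorname{supp}\pi'$.

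For $z\in\mathbb R$, let $U:=\{i:u_i>z\}$ and $V:=\{j:v_j>z\}$. Under $\pi$, the columns in $V$ receive mass only from $U$. Under $\pi'$, the rows in $U$ send mass only to $V$. Therefore
$$\pi\{e:z\in J_e\}+\pi'\{e':z\in J'_{e'}\}=\mu(U)-\nu(V)+\nu'(V)-\mu'(U)\le\operatorname{dist}(\omega,\omega').\tag{4}$$

If $e$ and $e'$ conflict, then
$$u_i-v_j>(u_i-v_{j'})_++(u_{i'}-v_j)_+ ,$$
that is, $\min(u_i,v_{j'})>\max(v_j,u_{i'})$. So $J_e$ and $J'_{e'}$ intersect, and one contains the left endpoint of the other. It follows that
$$\kappa(\xi,\xi')\le\sum_{e=(i,j)}\xi_e\,\pi'\{e':v_j\in J'_{e'}\}+\sum_{e'=(i',j')}\xi'_{e'}\,\pi\{e:u_{i'}\in J_e\},$$
and (4) concludes the proof. ∎

Step 3 below uses the familiar device of replacing a probability vector by a sample of logarithmic size, as in [1].

*Proof of Theorem 2.3.* a) Let $q>0$ and suppose that $E:=\{e:p_e>q\}$ has at least $\theta N^2$ elements. It suffices to show that $q\le C N^{-3/2}\log N$ with $C$ depending only on $\theta$. Since $q<1$, we may assume $N\ge4\theta^{-3}$. Put $\varepsilon:=\theta^2/40$.

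*Step 1: $E$ contains many conflicts.* By two applications of Cauchy–Schwarz, at least $|E|^4/N^4\ge\theta^2|E|^2$ quadruples $(i,i',j,j')$ satisfy $\{i,i'\}\times\{j,j'\}\subseteq E$. At most $2N|E|\le\theta^2|E|^2/2$ of them have $i=i'$ or $j=j'$. Exactly half of the others satisfy (3), because exchanging $j$ and $j'$ exchanges its two sides. Hence at least $10\varepsilon|E|^2$ ordered pairs in $E\times E$ conflict.

*Step 2: Thinning.* Define $\xi_e(\omega):=(q/p_e)\pi_e(\omega)$ for $e\in E$, and $\xi_e:=0$ otherwise. Then $0\le\xi\le\pi$. By Lemma 2.1, $\mathbb E\xi$ is constant on $E$, and
$$m:=\mathbb E|\xi|=\frac{q|E|}{2N-1}\ge\frac{\theta qN}2 .$$
It remains to prove $m\le C N^{-1/2}\log N$, so we may assume $m\ge1/N$.

Let $\tilde{\mathbb P}$ have density $|\xi|/m$ with respect to $\mathbb P$, and put $\zeta:=\xi/|\xi|$ where $|\xi|>0$. By bilinearity and Step 1,
$$\iint\kappa\big(\zeta(\omega),\zeta(\omega')\big)\,d\tilde{\mathbb P}(\omega)\,d\tilde{\mathbb P}(\omega')=\frac{\kappa(\mathbb E\xi,\mathbb E\xi)}{m^2}\ge10\varepsilon.\tag{5}$$
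Moreover, $G:=\{|\xi|\ge\varepsilon m\}$ satisfies $\tilde{\mathbb P}(G)\ge1-\varepsilon$.

*Step 3: Two sets of marginals that conflict throughout.* Let $t:=\lceil\varepsilon^{-2}\log(2N^2)\rceil$. For each $\omega\in G$ there is a list of $t$ entries whose empirical measure $\hat\zeta$ satisfies
$$|\kappa(\hat\zeta,\delta_e)-\kappa(\zeta(\omega),\delta_e)|\le\varepsilon\qquad\text{for all }e.$$
Indeed, by Hoeffding's inequality, an independent sample from $\zeta(\omega)$ fails with probability at most $2N^2\exp(-2t\varepsilon^2)<1$.

Partition $G$ according to the lexicographically first such list. This gives at most $L:=N^{2t}$ Borel classes. For any fixed probability matrix $\zeta'$, the value $\kappa(\zeta(\omega),\zeta')$ varies by at most $2\varepsilon$ within a class.

Call a class *large* if its $\tilde{\mathbb P}$-probability is at least $\varepsilon/L$. The large classes have total probability at least $1-2\varepsilon$. The integrand in (5) is at most one, so it is at least $6\varepsilon$ at some point of $A\times A'$, where $A$ and $A'$ are large classes. Consequently,
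$$\kappa\big(\zeta(\omega),\zeta(\omega')\big)\ge2\varepsilon\qquad\text{for all }\omega\in A,\ \omega'\in A'.$$

*Step 4: Conclusion.* Dividing Lemma 2.4 by $|\xi(\omega)||\xi(\omega')|$ gives $2\varepsilon\le2\operatorname{dist}(\omega,\omega')/(\varepsilon m)$ on $A\times A'$. Thus $\operatorname{dist}(A,A')\ge\varepsilon^2m$. Since $|\xi|\le1$, both sets have $\mathbb P$-probability at least $\varepsilon m/L\ge\varepsilon/(NL)$. Lemma 2.2 yields
$$\varepsilon^2m\le4\sqrt{\frac{2t\log N+\log(N/\varepsilon)}N},$$
which is the required bound.

b) Let $q:=C_{1/2}N^{-3/2}\log N$, which is at most $1/2$ for large $N$. By a), the set $E:=\{e:p_e\le q\}$ has at least $N^2/2$ elements. Put $a:=1/(4C_{1/2})$ and $K:=\lfloor aN^{3/2}\rfloor$, so that $Kq\le\frac14\log N$. Let $Z$ count the entries of $E$ used by none of the first $K$ plans. Then
$$\mathbb EZ\ge\tfrac12N^2\exp(-2Kq)\ge\tfrac12N^{3/2}.$$
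The covariance of the indicators for $e$ and $e'$, including the case $e=e'$, is
$$(1-p_e-p_{e'}+p_{e,e'})^K-(1-p_e)^K(1-p_{e'})^K\le Kp_{e,e'}(1-p_e)^{K-1}.$$
Since $\sum_{e'}p_{e,e'}\le2Np_e$, we obtain $\operatorname{Var}Z\le4NKq\,\mathbb EZ\le N\log N\cdot\mathbb EZ$. Chebyshev's inequality gives $\mathbb P(\tau\le K)\le\mathbb P(Z=0)\le2N^{-1/2}\log N$. ∎

Some restriction on $c$ is needed here. If $c=0$ and the product coupling is observed, then $\tau=1$.

### 2.3 The Easiest Costs

Write $\mathrm{Cat}_k:=\binom{2k}k/(k+1)$ for the Catalan numbers. Call $\ell:=(j-i)\bmod N$ the *length* of the entry $(i,j)$.

**Theorem 2.5.** *Let $c$ be given by (1) with $h$ strictly concave. Then $c$ is generic, and an entry of length $\ell$ satisfies*
$$p_e=\frac1B\,\mathrm{Cat}_\ell\binom{2(N-1-\ell)}{N-1-\ell}.\tag{6}$$
*As $N\to\infty$,*
$$N^{3/2}p_{\min}\to\frac{16}{\sqrt{27\pi}},\qquad\frac{\tau}{N^{3/2}\log N}\to\frac{\sqrt{27\pi}}8\quad\text{in probability}.$$

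The structure of the plans is known. The triangulation is the cyclohedral triangulation of Ceballos, Padrol and Sarmiento [5, Section 6], see also [7]. The no-crossing rule for concave costs appears in [13]. The plans are periodic analogues of the excursion coupling [11] and of the Dyck matching [4]. We derive what we need in Steps 1 and 2. Our contribution is the threshold and, through Theorem 2.3, the optimality of its exponent.

*Proof.* *Step 1: The plans.* Extend a coupling periodically: for integers $i\le j\le i+N-1$, give the open interval $(2i,2j+1)$ the weight $\pi_{i,j}$, with indices read modulo $N$. Call the coupling *noncrossing* if any two intervals of positive weight are nested or disjoint.

Every OT plan is noncrossing. Indeed, a crossing means $i<i'\le j<j'$. If $j'-i<N$, strict concavity gives
$$h(j-i)+h(j'-i')>h(j-i')+h(j'-i).$$
If $j'-i\ge N$, the same inequality with last term $h(j'-i-N)$ follows from monotonicity. In both cases the two entries conflict.

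Next, a noncrossing coupling is determined by its marginals. Let $W(z)$ be the total weight of the intervals containing $z$. This step function jumps by $\mu_i$ at $2i$ and by $-\nu_j$ at $2j+1$, and takes the lower value at each jump. So the marginals determine $W$ up to an additive constant.

For $i\le j$, let $F(i,j)$ be the total weight of the intervals containing $J:=(2i,2j+1)$. Consider the intervals of positive weight that meet $J$ without containing it. Their maximal members are disjoint and open, so they cannot cover the connected set $J$. Hence $F(i,j)=\min_JW$. The additive constant cancels in
$$\pi_{i,j}=F(i,j)-F(i-1,j)-F(i,j+1)+F(i-1,j+1).$$
Thus $c$ is generic, and a coupling is optimal if and only if it is noncrossing.

*Step 2: Counting.* Regard $(i,j)$ as the cyclic interval $\{i,\dots,j\}$ with $\ell+1$ elements. For $\ell=N-1$ this is the whole cycle, cut open before $i$, and two different cuts cross. A family of nonempty, pairwise nested or disjoint subsets of an $N$-set has at most $2N-1$ members, with equality exactly for a complete binary hierarchy. So a member of $\mathcal S$ consists of a cut of the cycle and a complete bracketing of the resulting word. For a cycle of $k$ letters there are $k\,\mathrm{Cat}_{k-1}=\binom{2k-2}{k-1}$ such objects.

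To count the members containing $e$, bracket $e$ in one of $\mathrm{Cat}_\ell$ ways and contract it to one letter. This leaves a cycle of $N-\ell$ letters, and Lemma 2.1 gives (6). In the same way, if $e\subseteq e'$ have lengths $\ell$ and $\ell+r<N-1$, then
$$p_{e,e'}=\frac1B\,\mathrm{Cat}_\ell\,\mathrm{Cat}_r\binom{2(N-1-\ell-r)}{N-1-\ell-r}.\tag{7}$$

By Stirling's formula, (6) is uniformly of order $(\ell+1)^{-3/2}\sqrt{N/(N-\ell)}$. Locally uniformly in $x=\ell/N\in(0,1)$, it is asymptotic to $N^{-3/2}\big(\pi x^3(1-x)\big)^{-1/2}$. The maximum of $x^3(1-x)$ is $27/256$, attained at $x=3/4$. This gives the limit of $N^{3/2}p_{\min}$.

*Step 3: The threshold.* Fix $\eta\in(0,1)$. By (2), $\tau\le2(1+\eta)p_{\min}^{-1}\log N$ with probability tending to one.

For the converse, let $K:=\lfloor2(1-\eta)p_{\min}^{-1}\log N\rfloor$. Let $E$ consist of the entries with $|\ell/N-3/4|\le\delta$. We choose $\delta\in(0,1/8)$ so small that $p_e\le(1+\eta/2)p_{\min}$ on $E$ for large $N$. The number $Z$ of entries of $E$ missed by $K$ plans then satisfies $\mathbb EZ\ge\delta N^\eta$ for large $N$.

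Any two intervals in $E$ intersect, so $p_{e,e'}=0$ unless they are nested. Each $e$ is nested with only $O(\log^2N)$ entries whose length differs from its own by at most $\log N$. For all other pairs in $E$, (7) gives $Kp_{e,e'}=O((\log N)^{-1/2})$. For those pairs,
$$(1-p_e-p_{e'}+p_{e,e'})^K\le(1+o(1))(1-p_e)^K(1-p_{e'})^K .$$
Hence $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2+O(\log^2N)\,\mathbb EZ$, and $\mathbb P(Z>0)\to1$. ∎

### 2.4 The Hardest Costs

A matrix is *strictly Monge* if $c_{i,j}+c_{i',j'}<c_{i,j'}+c_{i',j}$ whenever $i<i'$ and $j<j'$.

**Theorem 2.6.** *a) Every cost satisfies $p_{\min}\ge1/B$.*

*b) Equality holds for strictly Monge matrices, and for (1) with $h$ strictly convex. In these cases $N^{-1}\log\tau\to\log4$ in probability.*

*c) The same limit holds if the entries of $c$ are independent standard Gaussians, independent of the marginals.*

*Proof.* Represent $\mu$ and $\nu$, with their coordinates in any prescribed order, as the spacings of two independent samples of $N-1$ uniform points in $[0,1]$. The $B$ interleavings of the samples are equally likely.

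a) Put $\mu_i$ first and $\nu_j$ last. Then $\mu_i+\nu_j>1$ means that the first sample lies entirely to the right of the second, which has probability $1/B$. On this event every coupling uses $(i,j)$.

b) The entry $(1,N)$ conflicts with every $(i,j)$ such that $i>1$ and $j<N$. For strictly Monge matrices this is the definition. For (1) it reads
$$h(N-1)+h\big((j-i)\bmod N\big)>h(j-1)+h(N-i),$$
which follows from convexity if $i\le j$ and from monotonicity if $i>j$. An OT plan that uses $(1,N)$ is therefore supported on row $1$ and column $N$. This forces $\mu_1+\nu_N=1+\pi_{1,N}>1$, so $p_{(1,N)}=1/B$. Now apply (2).

c) Put $L:=(\log N)^{1/4}$. By Gaussian tail bounds and the inequalities of Markov and Hoeffding, the following hold with probability tending to one:

- some entry $e=(i_0,j_0)$ exceeds $1.9L^2$;
- at most $N^{0.9}$ entries are below $-1.5L^2$;
- every row and every column has at most $N/L$ entries above $L$.

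Fix such a matrix. Let $U$ consist of the rows $i$ that satisfy $c_{i,j_0}>L$ or contain an entry below $-1.5L^2$. Let $V$ consist of the columns $j$ with $c_{i_0,j}>L$. Enlarge both sets to a common size $k=o(N)$.

For large $N$ we have $0.4L^2>2L$, so $e$ conflicts with every $(i,j)$ such that $i\notin U$ and $j\notin V$. Hence using $e$ forces $\mu(U)+\nu(V)\ge1$. Order the coordinates with $U$ first and $V$ last. The inequality then implies that fewer than $k$ of the $N-1$ leftmost points belong to the first sample. Thus
$$p_e\le\frac1B\sum_{r<k}\binom{N-1}r^2=4^{-N+o(N)},$$
and the claim follows from a) and (2). ∎

### 2.5 Discretizations of a Continuous Cost

Let $X,Y$ be compact metric spaces and let $c:X\times Y\to\mathbb R$ be continuous. For each $N$, choose distinct points $x_1,\dots,x_N\in X$ and distinct points $y_1,\dots,y_N\in Y$. Assume that their empirical measures converge weakly to atomless measures $\rho$ and $\sigma$ of full support. We consider $c_{i,j}:=c(x_i,y_j)$, which need not be generic. Marginals and plans are regarded as measures on $X$, $Y$ and $X\times Y$.

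A pair $(f,g)$ is *conjugate* if $f(x)=\min_y[c(x,y)-g(y)]$ and $g(y)=\min_x[c(x,y)-f(x)]$. Its *contact set* is $\Gamma:=\{(x,y):f(x)+g(y)=c(x,y)\}$. We use the following standard facts [16, Chapter 5]:

- A coupling is optimal if and only if it is concentrated on a contact set. All optimal couplings with the same marginals are then concentrated on that set.
- Every $c$-cyclically monotone set lies in a contact set.
- Weak limits of optimal couplings are optimal.

We call $c$ *twisted* if, for every contact set $\Gamma$, $\rho$-almost every $x$ has exactly one partner $T_\Gamma(x)$ in $\Gamma$, and $\sigma$-almost every $y$ has exactly one partner $T'_\Gamma(y)$. This holds for $\|x-y\|^s$ with $s>1$ and absolutely continuous $\rho,\sigma$ on $\mathbb R^d$. Indeed, $f$ and $g$ extend to locally Lipschitz functions by their defining formulas, and their gradients determine the partners.

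Write $H(\alpha|\beta):=\int\log\frac{d\alpha}{d\beta}\,d\alpha$ for the relative entropy. The Jensen–Shannon divergence is
$$\mathrm{JS}(\alpha,\beta):=\tfrac12H\big(\alpha\,\big|\,\tfrac{\alpha+\beta}2\big)+\tfrac12H\big(\beta\,\big|\,\tfrac{\alpha+\beta}2\big)\in[0,\log2].$$

**Theorem 2.7.** *If $c$ is twisted, then in probability*
$$\frac{\log\tau}N\to R:=2\sup_{(x,y)\in X\times Y}\ \min_{\Gamma\ni(x,y)}\mathrm{JS}\big((T_\Gamma)_\#\rho,\ \sigma\big),$$
*where the minimum runs over contact sets.*

In words, one forces an optimal map through the least convenient pair $(x,y)$. The rate measures how far the image of $\rho$ must then be from $\sigma$.

**Theorem 2.8.** *Let $X=Y$ and $\rho=\sigma$. Suppose that $c\ge0$ vanishes exactly on the diagonal.*

*a) If $c$ violates the triangle inequality, then $\mathbb P(\tau\ge \exp(rN))\to1$ for some $r>0$.*

*b) If $c$ satisfies it, and every segment $[x,y]:=\{z:c(x,z)+c(z,y)=c(x,y)\}$ is $\rho$-null, then $N^{-1}\log\tau\to0$ in probability.*

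For absolutely continuous $\rho$ on $\mathbb R^d$ with $d\ge2$, the cost $\|x-y\|^s$ therefore needs exponentially many observations exactly when $s>1$.

The proofs use a variant of the large deviation principle of Ganesh and O'Connell for Dirichlet posteriors [9]. We include the argument since there is no prior in our setting.

**Lemma 2.9.** *The random marginals satisfy a large deviation principle in the weak topology, with speed $N$ and rate $H(\rho|\mu)+H(\sigma|\nu)$.*

*Proof.* By independence and compactness it suffices to treat the first marginal, denoted here by $\mu_N$. For continuous $\psi>0$, the Dirichlet integral formula gives $\mathbb E(\int\psi\,d\mu_N)^{-N}=\prod_i\psi(x_i)^{-1}$. Hence
$$\mathbb P\Big(\int\psi\,d\mu_N<a\Big)\le a^N\prod_i\psi(x_i)^{-1}.$$
The upper bound follows from compactness and the variational formula $H(\rho|\mu)=\sup_\psi\{\int\log\psi\,d\rho-\log\int\psi\,d\mu\}$.

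For the lower bound, first let $\mu=w\rho$ with $w>0$ continuous. Write the weights of $\mu_N$ as normalized independent exponential variables, and change their means from $1$ to $w(x_i)$. Under the new law, $\mu_N\to\mu$ in probability. The log-likelihood ratio divided by $N$ converges in probability to $\int(w-1-\log w)\,d\rho=H(\rho|\mu)$. This gives the lower bound at $\mu$.

A general $\mu$ of finite rate is a weak limit of such measures whose rates are asymptotically no larger. To see this, first mix $\mu$ with a little of $\rho$, so that its density is bounded below. Next replace its singular part by a nearby absolutely continuous measure, using that $\rho$ has full support. This only increases the density. Finally, approximate the density in $L^1(\rho)$ by continuous densities that are uniformly bounded away from zero. ∎

Let $\mathcal F$ be the set of all $(x,y,\mu,\nu)$ such that some contact set contains $(x,y)$ and carries a coupling of $\mu$ and $\nu$. Conjugate pairs form a compact set modulo constants by Arzelà–Ascoli, so $\mathcal F$ is compact. Define
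$$I(x,y):=\min\{H(\rho|\mu)+H(\sigma|\nu):(x,y,\mu,\nu)\in\mathcal F\}.$$

**Lemma 2.10.** *Let $e_N=(i_N,j_N)$ satisfy $(x_{i_N},y_{j_N})\to(x,y)$, possibly along a subsequence.*

*a) We have $\limsup N^{-1}\log p_{e_N}\le-I(x,y)$.*

*b) If every optimal coupling of $\mu$ and $\nu$ has an atom at $(x,y)$, then*
$$\liminf N^{-1}\log p_{e_N}\ge-H(\rho|\mu)-H(\sigma|\nu).$$

*Proof.* a) Let $F_\varepsilon$ be the compact set of $(\mu,\nu)$ such that $(x',y',\mu,\nu)\in\mathcal F$ for some $(x',y')$ at distance at most $\varepsilon$ from $(x,y)$. For large $N$, using $e_N$ implies $\omega\in F_\varepsilon$. Apply Lemma 2.9 and let $\varepsilon\to0$, using lower semicontinuity of the rate.

b) We may assume that both entropies are finite. Write
$$\mu=a\delta_x+(1-a)\mu^\circ,\qquad\nu=b\delta_y+(1-b)\nu^\circ,\qquad\mu^\circ(\{x\})=\nu^\circ(\{y\})=0,$$
where $a,b<1$. We claim that there is a neighborhood $O$ of $(\mu^\circ,\nu^\circ)$ with the following property for large $N$. Whenever discrete marginals $(\mu',\nu')$ lie in $O$, every OT plan between
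$$a\delta_{x_{i_N}}+(1-a)\mu'\qquad\text{and}\qquad b\delta_{y_{j_N}}+(1-b)\nu'\tag{8}$$
uses $e_N$.

Otherwise, along a subsequence, there are $(\mu'_N,\nu'_N)\to(\mu^\circ,\nu^\circ)$ and corresponding OT plans $\pi_N$ that avoid $e_N$. We may assume that they converge to an optimal coupling $\gamma$ of $\mu$ and $\nu$. For open balls $U$ around $x$ and $V$ around $y$, avoiding $e_N$ implies $\pi_N(U\times V)\le\mu'_N(U)+\nu'_N(V)$. Thus $\gamma(U\times V)\le\mu^\circ(\overline U)+\nu^\circ(\overline V)$. Shrinking the balls shows that $\gamma$ has no atom at $(x,y)$, a contradiction.

The random marginals put mass at least $a$ on row $i_N$ and at least $b$ on column $j_N$ with probability $[(1-a)(1-b)]^{N-1}$. Given this event, they have the form (8) with $(\mu',\nu')$ again uniform. Hence $p_{e_N}\ge[(1-a)(1-b)]^{N-1}\,\mathbb P(O)$. Since $\rho$ is atomless, $H(\rho|\mu)=H(\rho|\mu^\circ)-\log(1-a)$, and likewise for $\nu$. Lemma 2.9 now gives the claim. ∎

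*Proof of Theorem 2.7.* Fix a contact set $\Gamma\ni(x,y)$. Let $X_0$ and $Y_0$ be the sets of points with a unique partner. Put $\alpha:=(\mathrm{id},T_\Gamma)_\#\rho$, $\beta:=(T'_\Gamma,\mathrm{id})_\#\sigma$ and $\gamma^*:=(\alpha+\beta)/2$.

The first projection is injective on $\Gamma_1:=\Gamma\cap(X_0\times Y)$, which carries $\alpha$. The second is injective on $\Gamma_2:=\Gamma\cap(X\times Y_0)$, which carries $\beta$. So every probability measure $\gamma$ on $\Gamma$, with marginals $\mu$ and $\nu$, satisfies
$$H(\rho|\mu)+H(\sigma|\nu)=H(\alpha|\gamma)+H(\beta|\gamma)=2\,\mathrm{JS}(\alpha,\beta)+2H(\gamma^*|\gamma).$$
Injectivity on $\Gamma_2$, together with $\sigma(Y_0)=1$, also gives $\mathrm{JS}(\alpha,\beta)=\mathrm{JS}((T_\Gamma)_\#\rho,\sigma)$. Therefore
$$I(x,y)=2\min_{\Gamma\ni(x,y)}\mathrm{JS}\big((T_\Gamma)_\#\rho,\sigma\big).$$

For $t\in(0,1)$, the coupling $\gamma_t:=(1-t)\gamma^*+t\delta_{(x,y)}$ is optimal. Any optimal coupling with the same marginals lives on $\Gamma$, and so agrees with $\gamma_t$ on $\Gamma_1\cup\Gamma_2$. The remainder of $\gamma_t$ is zero or a single atom, which is determined by its marginals. Thus $\gamma_t$ is the only optimal coupling.

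The marginals of $\gamma_t$ have rate at most $2\,\mathrm{JS}(\alpha,\beta)-2\log(1-t)$. Letting $t\to0$ and minimizing over $\Gamma$, Lemma 2.10 yields
$$-N^{-1}\log p_{e_N}\to I(x,y)\qquad\text{whenever }(x_{i_N},y_{j_N})\to(x,y).$$
Every $(x,y)$ is such a limit, since $\rho$ and $\sigma$ have full support. Every sequence of entries has a convergent subsequence. Hence $-N^{-1}\log p_{\min}\to\sup I=R$, and (2) concludes the proof. ∎

*Proof of Theorem 2.8.* a) If $I(x,y)=0$, some contact set through $(x,y)$ carries a coupling of $\rho$ with itself. This coupling is optimal, hence diagonal. The contact set thus contains every $(z,z)$, which implies $c(x,y)\le c(x,z)+c(z,y)$ for all $z$. A violation of the triangle inequality therefore gives a pair with $I(x,y)>0$. Apply Lemma 2.10 a) and (2).

b) Fix $(x,y)$ and $t\in(0,1)$. Let $\gamma$ be an optimal coupling of $\mu:=(1-t)\rho+t\delta_x$ and $\nu:=(1-t)\rho+t\delta_y$. Then
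$$\int\big[c(u,v)+c(v,y)-c(u,y)\big]\,d\gamma(u,v)=\int c\,d\gamma-t\,c(x,y)\le0 .$$
The integrand is nonnegative, so $\gamma$ sends the atom at $x$ into $[x,y]$. On this set $\nu$ is concentrated at $y$. Thus $\gamma$ has an atom at $(x,y)$. Lemma 2.10 b) gives $\liminf N^{-1}\log p_{e_N}\ge2\log(1-t)$ for entries converging to $(x,y)$. Let $t\to0$ and conclude by compactness and (2). ∎

**Example 2.11 (The shape of the domain matters).** Let $c(x,y)=\|x-y\|^2$ and let $\rho=\sigma$ be uniform.

On the cube $[0,1]^d$, take $x=0$ and $y=(1,\dots,1)$. Monotonicity gives $\langle u,T_\Gamma(u)-y\rangle\ge0$, which forces $T_\Gamma(u)=y$ almost everywhere. Hence $R=\log4$ in every dimension.

On the unit ball with $d\ge2$ we have $0<R<\log4$. Positivity follows from Theorem 2.8. For the upper bound, given $x$ and $y$, choose a unit vector $v$ with $\langle v,x\rangle\le0$ and $\langle v,y\rangle\le0$. Put $x':=\frac34x+\frac12v$ and $y':=\frac34y+\frac12v$. These points have squared norm at most $13/16$, and $\langle x'-x,y'-y\rangle\ge3/16$. Let $r:=1/25$, and let $\chi$ be the radial, convex, $r$-Lipschitz function that equals $\|u\|^2/2$ for $\|u\|\le r$. The convex function
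$$u\mapsto\max\Big\{\langle y,u-x\rangle,\ \tfrac12\langle y+y',x'-x\rangle+\langle y',u-x'\rangle+\chi(u-x')\Big\}$$
has gradient $y$ at $x$, and gradient $u-x'+y'$ for $\|u-x'\|\le r$. So for some $\Gamma\ni(x,y)$, the measures $(T_\Gamma)_\#\rho$ and $\sigma$ have a common part of mass $r^d$. Convexity of $\mathrm{JS}$ gives $R\le(1-r^d)\log4$.

**Remark 2.12 (Without potentials).** Suppose that $c$ is generic and only plans and total costs are observed. Then $c$ is identifiable once the plans span $\mathbb R^{N\times N}$. While their span is proper, it misses some unit matrix $\delta_e$. By Lemma 2.1, the next plan that uses $e$ almost surely enlarges it. The identification time in this scenario is therefore at least $\tau$ and has mean at most $N^2/p_{\min}$. For generic costs, all exponential rates above are unchanged.

## 3 Statistical Application: Least Squares with Random Marginals

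In [10, Section 3] one observes the plans $\pi^{(k)}$ and the noisy total costs $\langle c,\pi^{(k)}\rangle+\varepsilon^{(k)}$. Take the errors to be independent and centered, with unit variance and uniformly bounded third absolute moments. It is shown there that the least squares estimator satisfies
$$\sqrt K(\hat c_K-c)\to\mathcal N(0,Q^{-1})\quad\text{in distribution},$$
provided that $K^{-1}\sum_k\pi^{(k)}\pi^{(k)\top}$ converges to a positive definite matrix $Q$. Here plans are read as vectors. For uniform marginals independent of the noise, the limit is almost surely $Q=\mathbb E\,\pi\pi^\top$.

**Theorem 3.1.** *For every generic cost, $Q$ is positive definite and*
$$\frac{N(2N-1)}{p_e}\le(Q^{-1})_{e,e}\le\frac{2N(2N-1)}{p_e}\qquad\text{for all }e.$$

*Proof.* By Lemma 2.1 and the second moments of the uniform law on a simplex,
$$2N(2N-1)\,z^\top Qz=\sum_ep_ez_e^2+\mathbb E\Big(\sum_{e\in\operatorname{supp}\pi}z_e\Big)^2 .$$
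Thus $2N(2N-1)Q\succeq\operatorname{diag}(p_e)$, which is positive definite by Theorem 2.6 a). This gives the upper bound. The lower bound follows from $(Q^{-1})_{e,e}\ge1/Q_{e,e}$ and $Q_{e,e}=p_e/(N(2N-1))$. ∎

By Theorem 2.3, every generic cost has at least $N^2/2$ entries whose asymptotic variance is at least of order $N^{7/2}/\log N$. For concave waiting-time costs, all asymptotic variances are $O(N^{7/2})$. For the costs in Theorem 2.6 b), the largest is of order $4^NN^{3/2}$.

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199 (1994).

[2] F. Andrade, G. Peyré, C. Poon. Sparsistency for inverse optimal transport. *ICLR* (2024).

[3] C. Bao, Z. Li, D. Sun. Learning universal costs via multi-observation inverse optimal transport. arXiv:2609.37291.

[4] S. Caracciolo, M. D'Achille, V. Erba, A. Sportiello. The Dyck bound in the concave 1-dimensional random assignment model. arXiv:1904.10867.

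[5] C. Ceballos, A. Padrol, C. Sarmiento. Geometry of $\nu$-Tamari lattices in types A and B. arXiv:1611.09794.

[6] T. Ö. Çelik, A. Jamneshan, G. Montúfar, B. Sturmfels, L. Venturello. Optimal transport to a variety. arXiv:1909.11716.

[7] R. Ehrenborg, G. Hetyei, M. Readdy. Simion's type B associahedron is a pulling triangulation of the Legendre polytope. *Discrete Comput. Geom.* 60 (2018).

[8] J. A. De Loera, J. Rambau, F. Santos. *Triangulations: Structures for Algorithms and Applications.* Springer, 2010.

[9] A. Ganesh, N. O'Connell. A large-deviation principle for Dirichlet posteriors. *Bernoulli* 6 (2000).

[10] A. González-Sanz, M. Groppe, A. Munk. Identifiability and exact reconstruction of the optimal transport cost on finite spaces. arXiv:2410.23146.

[11] N. Juillet. On a solution to the Monge transport problem on the real line arising from the strictly concave case. *SIAM J. Math. Anal.* 52 (2020).

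[12] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[13] R. J. McCann. Exact solutions to the transportation problem on the line. *Proc. R. Soc. Lond. A* 455 (1999).

[14] G. Peyré, C. Poon, O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670.

[15] A. M. Stuart, M.-T. Wolfram. Inverse optimal transport. *SIAM J. Appl. Math.* 80 (2020).

[16] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
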